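\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\prob{{\mathbb P}}
\def\mean{{\mathbb E}}
\def\FL{X^{FL}}
\def\AN{X^{AN}}

\begin{document}
\title{On the Worst-Case Loss of Full-Load and All-Node Allocations in Memory-Limited Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one coded data object stored with budget $T$ on $N$ nodes of limited memory, each accessed independently with probability $p=1-q$. Andriyanova and Olmos conjectured that, for any memory profile, a symmetric, a full-load or an all-node (water-filling) allocation is asymptotically optimal. We disprove this for every $0<p<1$ and determine how much can be gained over these allocations. Firstly, using the full-load allocation for $pT<1$ and the all-node one for $pT\ge1$ loses at most $1-1/e$ in recovery probability. No choice among the conjectured allocations achieves a smaller universal constant. Secondly, the full-load recovery probability can be improved by a factor of at most $1+(N-1)q$, and the all-node failure probability by a factor of at most $1+(N-1)p$. Both factors are attained for every $p$ and $N\ge3$. Finally, for fixed $p$ and unbounded $N$, the worst-case factors are of order $\log(1/\varepsilon)$, where $\varepsilon\to0$ is the smaller of the two probabilities compared.
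\end{abstract}

\section{Introduction}

In a distributed storage system (DSS) built from caches or user devices, the nodes offer different amounts of memory. An allocation that would be good with unlimited memory, such as replication or uniform spreading, may then not fit. Andriyanova and Olmos \cite{AO} proposed two substitutes. The \emph{full-load} (FLmin) allocation fills the largest nodes first, and the \emph{all-node} (ANmax) allocation spreads the data as evenly as the memories permit. They conjectured that one of these two, or a symmetric allocation, approaches the optimum as the number of nodes $N$ grows, whatever the memory profile.

In this work we ask how far these allocations can be from the optimum. The difficulty is that the recovery probability is a discontinuous function of the allocation, whose maximizer is unknown even with unlimited memory. We do not need to find it. In the majorization order, every allocation that uses the whole budget lies between ANmax and FLmin. It is therefore enough to know by how much the tail of a weighted Bernoulli sum can increase when the weights are made more equal. We prove sharp inequalities for this increase (Section~\ref{sec:revisited}).

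Our first contribution is the exact worst-case additive loss (Section~\ref{sec:additive}). For every access probability $0<p<1$ we give a fixed budget and a fixed memory profile for which the conjecture fails at all large $N$. For $p=0.99$, all the conjectured allocations recover the object with probability below $0.37$, while another allocation approaches $0.99$. As $p\to1$ the gap tends to $1-1/e$. We prove that the best conjectured allocation never loses more than this. The proof of this upper bound uses two recent small-deviation inequalities \cite{Ling,WL}.

Our second contribution is the exact worst-case relative loss of FLmin and of ANmax, for every $p$ and $N\ge3$ (Section~\ref{sec:relative}). It is linear in $N$, and it stays linear if one always takes the best conjectured allocation. Our third contribution is a bound that does not involve $N$ (Section~\ref{sec:extension}). For fixed $p$, if some allocation fails with a small probability $\varepsilon$, then ANmax fails with probability $O(\varepsilon\log(1/\varepsilon))$, and this order cannot be improved.

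\section{Memory-Limited Allocations Revisited}
\label{sec:revisited}

\subsection{System Model and State of the Art}

A data object of unit size is encoded with an MDS code and stored on $N$ nodes with memories $M_1\ge\dots\ge M_N>0$. (The nodes are listed in the opposite order in \cite{AO}.) The budget $T$ satisfies $1\le T\le\sum_iM_i$. An \emph{allocation} is a vector of shares $X=(x_1,\dots,x_N)$ with $0\le x_i\le M_i$ and $\sum_ix_i\le T$.

Throughout, $0<p<1$ and $q=1-p$. Node $i$ is accessed if $B_i=1$, where the $B_i$ are independent Bernoulli$(p)$ variables. With $S_X=\sum_ix_iB_i$, the probabilities of recovery and of failure are
\begin{align*}
R(X)=\prob(S_X\ge1),\qquad F(X)=1-R(X).
\end{align*}
Let $R^*=\max_XR(X)$ and $F^*=1-R^*$. Increasing a share cannot decrease $R$, so some optimal allocation $X^*$ has total exactly $T$.

\begin{notation}
The FLmin allocation $\FL$ is defined by
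\begin{align*}
x_1+\dots+x_k=\min(T,M_1+\dots+M_k),\quad 1\le k\le N.
\end{align*}
The ANmax allocation $\AN$ is defined\footnote{In \cite{AO}, the smallest nodes are full and the others hold a common share $a$. We read this as water-filling: the nodes that do not hold $a$ are those whose memory is less than $a$.} by $x_i=\min(M_i,a)$, with $a$ chosen so that the total is $T$. An allocation is symmetric if its non-zero shares are equal. We call $\FL$, $\AN$ and all the symmetric allocations the \emph{candidates}.
\end{notation}

Conjecture~1 of \cite{AO} selects $\FL$ or a symmetric allocation if $pT<1$, a symmetric allocation if $pT=1$, and $\AN$ or a symmetric allocation if $pT>1$. It asserts that the selection approaches the optimum as $N\to\infty$. Our counterexamples beat all candidates at once, so the selection rule will play no role.

Without memory limits, Leong, Dimakis and Ho \cite{LDH} showed that symmetric allocations can be suboptimal, and that uniform spreading is asymptotically optimal when $pT>1$. Unequal access probabilities were studied in \cite{NCD}, and \cite{DDDMS} gives an additive approximation scheme for that model, again without memory limits. For arbitrary profiles, \cite{AO} compares candidates with one another through Markov's inequality. We know of no earlier bound on their distance from $R^*$.

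\subsection{A Comparison of Bernoulli Sums}

For $X,Y\in{\mathbb R}^N$ with equal totals, write $X\prec Y$ if, for every $k$, the $k$ largest entries of $X$ sum to at most the $k$ largest entries of $Y$. This is the majorization order \cite{MOA}. The following observation is standard.

\begin{lemma}\label{lem:sandwich}
Every allocation $X$ of total $T$ satisfies $\AN\prec X\prec\FL$.
\end{lemma}

If the $B_i$ had a symmetric log-concave density, making the weights more equal could only decrease the tails beyond the mean, by Proschan's theorem \cite{Proschan}. Then $\FL$ would be optimal for $pT<1$ and $\AN$ for $pT>1$, as the intuition of \cite{AO} suggests. For Bernoulli variables this monotonicity fails, and our main tool measures by how much.

\begin{theorem}\label{th:compare}
Let $X\prec Y$ be non-negative vectors in ${\mathbb R}^N$ of total $T$. For every real $t$,
\begin{align}\label{eq:ratio}
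\prob(S_X\ge t)\le\big(1+(N-1)q\big)\,\prob(S_Y\ge t).
\end{align}
For every $t>pT$,
\begin{align}\label{eq:diff}
\prob(S_X\ge t)-\prob(S_Y\ge t)\le1-1/e.
\end{align}
\end{theorem}

Inequalities \eqref{eq:ratio} and \eqref{eq:diff} are proved in Appendices~\ref{app:ratio} and~\ref{app:diff}. The next section shows that both constants are best possible. Appendix~\ref{app:reduction} proves Lemma~\ref{lem:sandwich} and converts such inequalities into bounds for allocations.

\section{Loss for an Arbitrary Memory Profile}

All our examples have $M_i\le1$, so none of them relies on a node holding more than the whole object.

\subsection{Additive Loss}
\label{sec:additive}

\begin{theorem}\label{th:additive}
(a) For all $N$, $p$, $T$ and every memory profile,
\begin{align*}
R^*-R(\FL)&\le1-1/e\quad\text{if }pT<1,\\
R^*-R(\AN)&\le1-1/e\quad\text{if }pT\ge1.
\end{align*}
(b) For every $p$ there are a budget $T<1/p$ and an infinite sequence $M_1\ge M_2\ge\cdots$, taking three positive values, with the following property. In the DSS formed by the first $N$ nodes, $\liminf_{N\to\infty}R^*\ge p$, while for all large $N$ every candidate $X$ has
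\begin{align*}
R(X)\le p^{\lceil1/q\rceil}\le\min(p^2,1/e).
\end{align*}
\end{theorem}

The proof is given in Appendix~\ref{app:additive}. By (b), Conjecture~1 of \cite{AO} is false for every $p$. Letting $p\to1$ and using (a), we obtain
\begin{align*}
\sup\Big(R^*-\max_{X\text{ candidate}}R(X)\Big)=1-\frac1e,
\end{align*}
where the supremum is over all $N$, $p$, $T$ and all profiles.

\begin{example}
Let $p=0.99$. The profile in (b) has one large node, $99$ medium nodes and many small ones. FLmin needs all of its $100$ nodes, so it succeeds with probability $0.99^{100}\approx0.366$. Uniform spreading almost always fails, because $pT<1$. Filling the large node and spreading the \emph{rest} uniformly succeeds with probability close to $0.99$.
\end{example}

Thus a good allocation may have to concentrate one part of the budget and spread the other. The sign of $pT-1$ does not detect this.

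\begin{remark}
The constant $1-1/e$ is also sharp for $pT>1$, against the allocations conjectured in that regime. Let $p$ be close to $1$, $N=\lceil1/q\rceil-1$ and $1/p<T<N/(N-1)$. Take $M_1=1-T/N$ and $M_i=T/N$ for $i\ge2$. ANmax and the symmetric allocations can succeed only if all $N$ nodes are accessed, which has probability $p^N\to1/e$ as $p\to1$. Filling nodes $1$ and $2$ gives $p^2\to1$.
\end{remark}

\subsection{Relative Loss}
\label{sec:relative}

An additive bound says little when recovery is rare, or when failure is rare. In these cases the ratio is the relevant quantity.

\begin{theorem}\label{th:relative}
(a) For all $N$, $p$, $T$ and every memory profile,
\begin{align}
R^*&\le\big(1+(N-1)q\big)\,R(\FL),\label{eq:FL}\\
F(\AN)&\le\big(1+(N-1)p\big)\,F^*.\label{eq:AN}
\end{align}
(b) For every $p$ and $N\ge3$, each of \eqref{eq:FL} and \eqref{eq:AN} is an equality for some budget and profile.

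(c) For every $p$ and $N\ge3$ there is a DSS with $pT<1$ in which every candidate $X$ satisfies
\begin{align*}
R^*\ge\big(1+(N-2)q\big)\,R(X).
\end{align*}
(d) For fixed $p$ and $N\to\infty$ there are DSSs with $pT>1$ in which every candidate $X$ satisfies
\begin{align*}
F(X)\ge\big(\tfrac12-o(1)\big)Np\,F^*.
\end{align*}
\end{theorem}

The proof is given in Appendix~\ref{app:relative}. By (c), a search over all candidates lowers the worst-case factor of FLmin alone by at most $q$. By (d), it lowers the worst-case factor of ANmax by at most a factor $2+o(1)$.

\section{Extension: When the Number of Nodes Is Unbounded}
\label{sec:extension}

Theorem~\ref{th:relative} is weak for a DSS with very many small nodes. In its equality cases, however, $N-1$ equals $\log_pR(\FL)$ or $\log_qF^*$. We now show that these logarithms control the loss in every DSS.

\begin{lemma}\label{lem:log}
For every $p$ there is a constant $C_p$ with the following property. If $X\prec Y$ are non-negative vectors of any length and $\prob(S_Y\ge t)=p^L>0$, then
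\begin{align*}
\frac{\prob(S_X\ge t)}{\prob(S_Y\ge t)}\le\frac qp\,L+C_p\big(1+\sqrt L\big).
\end{align*}
\end{lemma}

\begin{theorem}\label{th:log}
For all $N$, $p$, $T$ and every memory profile,
\begin{align*}
\frac{R^*}{R(\FL)}&\le\frac qp\,L+C_p\big(1+\sqrt L\big),&L&=\log_pR(\FL),\\
\frac{F(\AN)}{F^*}&\le\frac pq\,L+C_q\big(1+\sqrt L\big),&L&=\log_qF^*.
\end{align*}
For every $p$ and every integer $L\ge2$, the first ratio can equal $1+qL$ and the second can equal $1+pL$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:log}.

\section{Conclusion}

We have determined how far the allocations of \cite{AO} can be improved, for one data object and an arbitrary memory profile. We close with three points.
\begin{itemize}
\item The candidates are not asymptotically optimal. In the worst case, the best of them loses exactly $1-1/e$, as a supremum over all parameters.
\item FLmin and ANmax can be computed without knowing $p$. They are nevertheless always within the factors $1+(N-1)q$ and $1+(N-1)p$ of the optimal recovery and failure probabilities, respectively.
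\item Two leading constants remain undetermined. The bounds of Theorem~\ref{th:log} exceed the examples by asymptotic factors $1/p$ and $1/q$. A factor $2$ separates Theorem~\ref{th:relative}(d), which concerns the best candidate, from \eqref{eq:AN}.
\end{itemize}

\appendices

\section{Proof of Lemma \ref{lem:sandwich} and Reduction to Tail Bounds}
\label{app:reduction}

Any $k$ shares of $X$ sum to at most $\min(T,M_1+\dots+M_k)$. Hence $X\prec\FL$.

Next, let $n$ be the number of nodes with $M_i>a$. For $k\ge n$,
\begin{align*}
x_1+\dots+x_k\ge T-\sum_{i>k}M_i,
\end{align*}
and the right side is the sum of the $k$ largest shares of $\AN$. In particular $x_1+\dots+x_n\ge na$. So for $k<n$, the $k$ largest of $x_1,\dots,x_n$ sum to at least $ka$. Hence $\AN\prec X$. \hfill$\square$

We use the lemma in two ways.

\emph{Recovery.} Since $X^*\prec\FL$, a tail comparison applied with $t=1$ bounds $R^*$ in terms of $R(\FL)$. The condition $t>pT$ reads $pT<1$.

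\emph{Failure.} For $X$ of total $T$, the lost amount $T-S_X=\sum_ix_i(1-B_i)$ is a weighted Bernoulli$(q)$ sum. Failure means that it exceeds $T-1$. It takes finitely many values, so there is $t>T-1$ such that $F(X)=\prob(T-S_X\ge t)$ for both $X=\AN$ and $X=X^*$. Since $\AN\prec X^*$, a tail comparison with $p$ and $q$ interchanged bounds $F(\AN)$ in terms of $F^*$. If $pT\ge1$, then $t>T-1\ge qT$, as \eqref{eq:diff} requires.

\section{Proof of Inequality (\ref{eq:ratio})}
\label{app:ratio}

By Carath\'eodory's theorem, $X$ is a convex combination of $N$ rearrangements of $Y$, and a union bound then gives the factor $N$. To obtain the exact factor we choose rearrangements whose tail events overlap. The construction is essentially that of Gonzalez and Sahni \cite{GS} for preemptive scheduling on machines of different speeds.

\begin{lemma}\label{lem:path}
If $X\prec Y$, then $X$ is a convex combination of rearrangements $Y^0,\dots,Y^k$ of $Y$, with $k\le N-1$, such that each $Y^i$ is obtained from $Y^{i-1}$ by exchanging two coordinates.
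\end{lemma}

\begin{proof}
We may assume that $X$ and $Y$ are both non-increasing. Then $X$ is obtained from $Y$ by at most $N-1$ \emph{transfers} \cite[Section 2.B]{MOA}. A transfer replaces two coordinates by two numbers that lie between them and have the same sum.

A \emph{schedule with $k$ switches} consists of a list $Y^0,\dots,Y^k$ as in the statement and of times $0=\theta_0\le\dots\le\theta_{k+1}=1$. Its average is $Z=\sum_i(\theta_{i+1}-\theta_i)Y^i$. The vector $Y$ is the average of a schedule with no switch. It suffices to show that one more switch realizes any transfer of $Z$.

Let $\sigma$ exchange the coordinates $a$ and $b$. For $\theta\in[\theta_i,\theta_{i+1}]$, insert the time $\theta$ and use the list
\begin{align*}
Y^0,\dots,Y^i,\sigma Y^i,\dots,\sigma Y^k.
\end{align*}
Consecutive vectors still differ by an exchange, so this is a schedule with $k+1$ switches. Its average agrees with $Z$ outside $\{a,b\}$ and has the same total. As $\theta$ goes from $1$ to $0$, coordinate $a$ of the average moves continuously from $z_a$ to $z_b$. It therefore takes every value in between.
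\end{proof}

Let $E_i=\{S_{Y^i}\ge t\}$. Each $E_i$ has probability $\varepsilon=\prob(S_Y\ge t)$. As $S_X$ is a convex combination of the $S_{Y^i}$, we have $\{S_X\ge t\}\subseteq\bigcup_iE_i$.

Let $Y^i$ and $Y^{i-1}$ differ by the exchange of $a$ and $b$, labelled so that $y^i_a\ge y^i_b$. On $E_i\setminus E_{i-1}$,
\begin{align*}
0<S_{Y^i}-S_{Y^{i-1}}=(y^i_a-y^i_b)(B_a-B_b),
\end{align*}
which forces $B_b=0$. The weights are non-negative, so $\prob(E_i\mid B_b=0)\le\varepsilon$. Hence $\prob(E_i\setminus E_{i-1})\le q\varepsilon$, and
\begin{align*}
\prob(S_X\ge t)\le\varepsilon+kq\varepsilon\le\big(1+(N-1)q\big)\varepsilon.\tag*{$\square$}
\end{align*}

\section{Proof of Inequality (\ref{eq:diff})}
\label{app:diff}

We use two known results. The first was conjectured by Feige \cite{Feige}. It was proved for $\delta=1$ in \cite{NW,Fu} and for all $\delta>0$ by Ling \cite[Corollary 1.3]{Ling}. The second is due to Wen and Lv \cite[Theorem 1.4]{WL}.
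\begin{itemize}
\item If $S$ is a finite sum of independent non-negative variables, each of mean at most $1$, and $\delta>0$, then
\begin{align*}
\prob(S<\mean S+\delta)\ge\varphi(\delta):=\min\Big(\frac{\delta}{1+\delta},\frac1e\Big).
\end{align*}
\item If $S=\sum_la_lB_l$ with real $a_l$, not all zero, then $\prob(S>\mean S)\ge pq$.
\end{itemize}

Let $Z=\sum_la_l(B_l-p)$ with $0\le a_l\le a$. Then
\begin{gather}
\prob(Z\le\delta pa)\ge\varphi(\delta),\qquad\prob(Z\ge-\delta qa)\ge\varphi(\delta),\label{eq:feige}\\
\prob(Z\le0)\ge\max(pq,q/e),\label{eq:below}\\
\prob(Z\ge0)\ge\max(pq,p/e).\label{eq:above}
\end{gather}
These are trivial if $Z\equiv0$. Otherwise, \eqref{eq:feige} is the first result for the variables $a_lB_l/(pa)$ and $a_l(1-B_l)/(qa)$. The bounds $pq$ are the second result for the weights $\mp a_l$. The bounds $q/e$ and $p/e$ follow by conditioning the variable of largest weight to be $0$ or $1$, and applying \eqref{eq:feige} with $\delta=1$ to the others.

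We must show that $\prob(S_X<t)+\prob(S_Y\ge t)\ge1/e$. This is clear if $t>T$, so let $pT<t\le T$.

\emph{Step 1: removing the largest weights.} Sort $X$ and $Y$ in non-increasing order and put
\begin{align*}
\mu_i(X)=pT+q(x_1+\dots+x_i).
\end{align*}
This is the mean of $S_X$ given $B_1=\dots=B_i=1$. Choose $0\le j<N$ with $\mu_j(Y)<t\le\mu_{j+1}(Y)$. By majorization, $\mu_i(X)<t$ for all $i\le j$.

Suppose that the first node not accessed is $i\le j$. Then
\begin{align*}
S_X=\mu_{i-1}(X)-px_i+\sum_{l>i}x_l(B_l-p).
\end{align*}
By \eqref{eq:feige} with $a=x_i$ and $\delta=1$, the event $S_X<t$ has conditional probability at least $1/e$. Therefore
\begin{align*}
\prob(S_X<t)+\prob(S_Y\ge t)\ge\frac{1-p^j}{e}+p^j(U+V),
\end{align*}
where $U$ and $V$ are the probabilities of $S_X<t$ and of $S_Y\ge t$ given $B_1=\dots=B_j=1$. It remains to prove $U+V\ge1/e$.

Put $\tau=t-\mu_j(Y)\in(0,qy_{j+1}]$ and $D=\sum_{i\le j}(y_i-x_i)$. Majorization gives $D\ge0$ and $x_{j+1}\le y_{j+1}+D$. We have
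\begin{align}
U&=\prob\Big(\sum_{l>j}x_l(B_l-p)<\tau+qD\Big),\label{eq:U}\\
V&\ge p\,\prob\Big(\sum_{l>j+1}y_l(B_l-p)\ge\tau-qy_{j+1}\Big),\label{eq:V}
\end{align}
where \eqref{eq:V} keeps only the outcomes with $B_{j+1}=1$. By \eqref{eq:below} and \eqref{eq:above},
\begin{align*}
U\ge\max(pq,q/e),\qquad V\ge p\max(pq,p/e).
\end{align*}

Let $c=1/(e-1)\in(0.5,0.6)$, so that $\varphi(c)=1/e$. By concavity,
\begin{align}\label{eq:cubic}
z-z^3\ge3/8>1/e\qquad\text{for }0.5\le z\le0.6.
\end{align}

\emph{Step 2: the case $p\ge1/2$.} If $p\le c$, then $U+V\ge pq+p^2q=p-p^3$, and \eqref{eq:cubic} applies. If $p\ge c$, then $p\ge(1+p)/e$, and
\begin{align*}
U+V\ge pq+\frac{p^2}e\ge\frac{q(1+p)+p^2}e=\frac1e.
\end{align*}

\emph{Step 3: the case $p<1/2$.} If $\tau+qD>cpx_{j+1}$, then \eqref{eq:feige} and \eqref{eq:U} give $U\ge\varphi(c)=1/e$. Otherwise $\tau+qD\le cp(y_{j+1}+D)$. Since $cp\le q$, this implies $\tau\le cpy_{j+1}$.

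Now \eqref{eq:feige} and \eqref{eq:V} give $V\ge p\,\varphi(\delta)$ with $\delta=1-cp/q>0$. By concavity, $\varphi(\delta)\ge\min(\delta/c,1)/e$. As $\delta/c=e-1/q$, we get
\begin{align*}
V\ge p\min\Big(1-\frac1{eq},\frac1e\Big).
\end{align*}
If $q\ge c$, the minimum is $1/e$, and $U+V\ge q/e+p/e=1/e$. If $1/2<q<c$, then \eqref{eq:cubic} gives
\begin{align*}
U+V\ge pq+p-\frac p{eq}=\frac{q-q^3-p/e}{q}\ge\frac1e.\tag*{$\square$}
\end{align*}

\section{Proof of Theorem \ref{th:additive}}
\label{app:additive}

Part (a) follows from \eqref{eq:diff} by Appendix~\ref{app:reduction}.

For (b), let $n=\lceil1/q\rceil-1$. Then $n\ge1$, $nq<1$ and $p^{n+1}\le(1-q)^{1/q}\le1/e$. Fix $\theta\in(nq,1)$ and $u=q/2$. Set $T=1+\theta u$, so that $pT<p+q=1$. Choose $\eta\in(0,u)$ such that
\begin{align}\label{eq:eta}
pq\,\eta T/(1-pT)^2\le p^{n+1}.
\end{align}
The profile is
\begin{align*}
M_i=\begin{cases}
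1-(n-\theta)u,&i=1;\\
u,&2\le i\le n+1;\\
\eta,&i>n+1.
\end{cases}
\end{align*}
Here $u<1/2<M_1<1$ and $M_1+nu=T$. An allocation of total $T$ succeeds exactly when the lost amount is at most $\theta u$. Let $N>n+1+T/\eta$. We examine the candidates in turn.
\begin{itemize}
\item $\FL$ fills the first $n+1$ nodes. Each of its non-zero shares exceeds $\theta u$, so $R(\FL)=p^{n+1}$.
\item A symmetric allocation with share above $\eta$ uses only these nodes. It is coordinatewise at most $\FL$, so $R(X)\le p^{n+1}$.
\item The other symmetric allocations, and $\AN$, have all shares at most $\eta$. Then $S_X$ has mean at most $pT$ and variance at most $pq\eta T$. Chebyshev's inequality and \eqref{eq:eta} give $R(X)\le p^{n+1}$.
\end{itemize}

Now store $M_1$ on node $1$ and $nu/(N-1)\le\eta$ on each other node. By the law of large numbers, the amount lost outside node $1$ converges in probability to $qnu<\theta u$. So the recovery probability of this allocation tends to $p$. \hfill$\square$

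\section{Proof of Theorem \ref{th:relative}}
\label{app:relative}

Part (a) follows from \eqref{eq:ratio} by Appendix~\ref{app:reduction}.

\emph{Part (b).} Take $T=N/(N-1)$ and $M_i=N/(N-1)^2$ for all $i$. Then $\FL$ fills $N-1$ nodes. It needs all of them, since $N(N-2)<(N-1)^2$. Thus $R(\FL)=p^{N-1}$. Equal shares $1/(N-1)$ tolerate one loss, so
\begin{align*}
R^*\ge p^N+Np^{N-1}q=\big(1+(N-1)q\big)p^{N-1}.
\end{align*}
Hence \eqref{eq:FL} is an equality.

Next take $T=N-1$ and $M_i=1$. Replication gives $F^*\le q^{N-1}$. The shares of $\AN$ are below $1$, so
\begin{align*}
F(\AN)\ge q^N+Npq^{N-1}=\big(1+(N-1)p\big)q^{N-1}.
\end{align*}
Hence \eqref{eq:AN} is an equality, and $F^*=q^{N-1}$.

\emph{Part (c).} Let $n=N-2$, $T=1+nu$ and
\begin{gather*}
M_1=1-n^2u,\qquad M_N=nu,\\
M_2=\dots=M_{N-1}=(n+1)u.
\end{gather*}
Take $u>0$ so small that $pT<1$, $N(n+1)u<1$ and $M_1>(2n+1)u$. An allocation of total $T$ succeeds exactly when the lost amount is at most $nu$.

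The allocation $\FL$ fills the first $N-1$ nodes. The allocation $\AN$ fills nodes $2,\dots,N$ and puts $M_1-nu$ on node $1$. In both, the first $N-1$ shares exceed $nu$, so $R\le p^{N-1}$. A symmetric allocation has total at most $M_1$ if it uses one node, and at most $N(n+1)u$ otherwise. Both are below $1$, so it never succeeds.

The allocation $(M_1,nu,\dots,nu)$ has total $T$. It succeeds if node $1$ is accessed and at most one other node is lost. Thus
\begin{align*}
R^*\ge p\big(p^{n+1}+(n+1)p^nq\big)=(1+nq)\,p^{N-1}.
\end{align*}

\emph{Part (d).} Let $m=\lceil N^{1/3}\rceil$, $n=N-m$ and $\delta=1/(2n)$. Take $n$ large nodes of memory $1$ and $m$ small nodes of memory $\frac12-\delta$. Set
\begin{align*}
T=(n-1)\big(\tfrac12+\delta\big)+m\big(\tfrac12-\delta\big).
\end{align*}
For large $N$ we have $1/p<T\le N/2\le n$ and $\delta\le1/6$.

Store $\frac12+\delta$ on $n-1$ large nodes and fill the small ones. This allocation fails only if at most one used node is accessed, or if exactly two are accessed and both are small. Therefore
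\begin{align*}
F^*&\le q^{N-1}+(N-1)pq^{N-2}+\tbinom m2p^2q^{N-3}\\
&=(1+o(1))\,Npq^{N-2}.
\end{align*}

It suffices to show that every candidate has $F(X)\ge\binom N2p^2q^{N-2}$. This holds if all shares are below $\frac12$, since then any two nodes are insufficient. That case includes $\AN$, whose level is $a=\frac12-\frac1{2n^2}$. The remaining candidates are $\FL$ and the symmetric allocations with share at least $\frac12$. They use only large nodes, so $F(X)\ge q^n=q^{-m}q^N$. This is enough for large $N$, because $q^{-m}$ grows faster than any power of $N$. \hfill$\square$

\section{Proof of Lemma \ref{lem:log} and Theorem \ref{th:log}}
\label{app:log}

The upper bounds of Theorem~\ref{th:log} follow from Lemma~\ref{lem:log} by Appendix~\ref{app:reduction}. The examples are those of Theorem~\ref{th:relative}(b) with $N=L+1$. We now prove the lemma. Steps 1 and 2 adapt the vertex-boundary and relaxed log-concavity arguments of Keller and Klein \cite{KK}, who treat $p=1/2$. Step 3 uses a hinge function, as in Bentkus \cite{Bentkus}.

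Sort $Y$ in non-increasing order. Put $G(v)=\prob(S_Y\ge v)$ and $\varepsilon=G(t)=p^L$. Define
\begin{align*}
\kappa(z)=2+\frac qp\log_pz=2+\gamma\ln\frac1z,\qquad\gamma=\frac q{p\ln(1/p)},
\end{align*}
and $k=\kappa(\varepsilon)=2+qL/p$. We show that
\begin{align}\label{eq:goal}
\prob(S_X\ge t)\le\big(k+3\sqrt k+3\big)\varepsilon
\end{align}
whenever $\varepsilon\le\varepsilon_0(p)$. For larger $\varepsilon$ the ratio is at most $1/\varepsilon_0(p)$, so \eqref{eq:goal} implies the lemma.

Set $K=k+2\sqrt k$ and $J=\lceil2(\sqrt k+2)\ln k\rceil$. We choose $\varepsilon_0(p)$ so that $\varepsilon\le\varepsilon_0(p)$ implies
\begin{gather*}
K\varepsilon<1,\qquad2\gamma\ln k\le\sqrt k,\\
k\ge4(1+\gamma),\qquad3J\le k^2.
\end{gather*}

\emph{Step 1: adding one node.} Let $S^+$ be $S_Y$ plus the weight of the first node not accessed, if there is one. Put $H(v)=\prob(S^+\ge v)$. We claim that
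\begin{align}\label{eq:H}
H(v)\le G(v)\,\kappa(G(v)),
\end{align}
where the right side is read as $0$ if $G(v)=0$.

Suppose that $S^+\ge v>S_Y$ and that $j$ is the first node not accessed. Setting $B_j=1$ gives an outcome with $S_Y\ge v$ and $B_1=\dots=B_j=1$. For each $j$ this map is injective and multiplies probabilities by $p/q$. Hence
\begin{align*}
H(v)-G(v)\le\frac qp\sum_{j\ge1}\min\big(G(v),p^j\big).
\end{align*}
If $G(v)=p^{n+\alpha}$ with $n$ an integer and $0\le\alpha<1$, the sum equals $G(v)(n+p^{1-\alpha}/q)$. Since $p^{1-\alpha}\le p+\alpha q$, it is at most $G(v)(n+\alpha+p/q)$. This gives \eqref{eq:H}.

\emph{Step 2: exchanging prefixes.} For $u\le v$ and $b>0$ we claim that
\begin{align}\label{eq:swap}
G(v+b)\,G(u-b)\le H(v)\,G(u).
\end{align}
Let $B,B'$ be access vectors with $S_Y(B)\ge v+b$ and $S_Y(B')\ge u-b$. Put $d_j=\sum_{i\le j}y_i(B_i-B'_i)$. Let $\ell$ be the first $j$ with $d_j\ge b$, or $\ell=N$ if there is none. Exchange the first $\ell$ coordinates of $B$ and $B'$. This gives $C,C'$ with
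\begin{align*}
S_Y(C)=S_Y(B)-d_\ell,\qquad S_Y(C')=S_Y(B')+d_\ell.
\end{align*}
The map preserves the product probability. It is injective, because $\ell$ can be recovered from $(C,C')$: it is the first index at which the corresponding partial sum is at most $-b$, or $N$ if there is none.

If $d_\ell\ge b$, then $S_Y(C')\ge u$. Also $d_{\ell-1}<b$, so $B_\ell=1$ and $C_\ell=B'_\ell=0$. Since $Y$ is non-increasing,
\begin{align*}
S^+(C)\ge S_Y(C)+y_\ell=S_Y(B)-d_{\ell-1}>v.
\end{align*}
If $d_\ell<b$, then $\ell=N$ and $C'=B$, so $S_Y(C')\ge u$ and $S_Y(C)>v$. In both cases $S^+(C)\ge v$ and $S_Y(C')\ge u$, which proves \eqref{eq:swap}.

\emph{Step 3: convexity.} The function $G$ is a non-increasing, left-continuous step function, and $G(t)<K\varepsilon<1$. So there is a smallest $b$ with $G(t-b)\ge K\varepsilon$, and $b>0$. Put $r(a)=G(t+a)/\varepsilon$ for $a\ge0$. By Markov's inequality, Lemma~\ref{lem:path} and Jensen's inequality,
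\begin{align}
\prob(S_X\ge t)&\le\frac{\mean(S_X-t+b)_+}b\le\frac{\mean(S_Y-t+b)_+}b\nonumber\\
&\le K\varepsilon+\frac\varepsilon b\int_0^\infty r(a)\,da.\label{eq:hinge}
\end{align}

\emph{Step 4: decay of $r$.} Let $r(a)>0$. Apply \eqref{eq:swap} with $u=t$, $v=t+a$ and step $b$. For $a>0$, apply it also with $u=v=t+a$ and step $a$. Together with \eqref{eq:H}, these give
\begin{align}
r(a+b)&\le r(a)\,\big(k+\gamma\ln(1/r(a))\big)/K,\label{eq:step}\\
r(2a)&\le r(a)^2\big(k+\gamma\ln(1/r(a))\big).\label{eq:double}
\end{align}

If $r(a)\ge k^{-2}$, then \eqref{eq:step} gives $r(a+b)\le\lambda r(a)$, where
\begin{align*}
\lambda=\frac{k+\sqrt k}{K}=1-\frac1{\sqrt k+2}.
\end{align*}
As $r$ is non-increasing and $r(0)=1$, we get $r(jb)\le\max(\lambda^j,k^{-2})$ for all $j\ge0$. In particular $r(Jb)\le k^{-2}$.

If $r(a)\le k^{-2}$, then \eqref{eq:double} and the inequality $z\ln(1/z)\le\sqrt z$ give
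\begin{align*}
r(2a)\le r(a)(1+\gamma)/k\le r(a)/4.
\end{align*}
This also holds when $r(a)=0$. So $r(2^iJb)\le4^{-i}k^{-2}$ for all $i\ge0$. Summing the two ranges,
\begin{align*}
\frac1b\int_0^\infty r(a)\,da&\le\sum_{j=0}^{J-1}\big(\lambda^j+k^{-2}\big)+\sum_{i\ge0}\frac{2^iJ}{4^ik^2}\\
&\le\sqrt k+2+\frac{3J}{k^2}\le\sqrt k+3.
\end{align*}
Substituting in \eqref{eq:hinge} proves \eqref{eq:goal}. \hfill$\square$

\end{document}
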